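\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}

\title{Lloyd's algorithm can take $\Omega(n^2)$ iterations on the line,\\ even from random seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does Lloyd's $k$-means algorithm stop after $O(n)$ iterations on $n$ points on a line? Dasgupta proved in 2003 that it does for $k<5$, and the best published lower bound for general $k$ has remained $\Omega(n)$.

We show that the answer is negative. We construct sets of $n$ distinct, \emph{unweighted} real numbers on which the algorithm takes $\Omega(nk)$ iterations, for every $k$ up to a constant fraction of $n$. This gives a quadratic lower bound. The seeds need not be adversarial: the bound holds with probability $1-e^{-\Omega(k)}$ when they are sampled uniformly from the data. For inputs of polynomial spread we obtain $\Omega(n^{3/2})$.

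We also prove that in every execution on an input of spread $\Delta$, the net number of centers that cross a data point is $O(\sqrt{n\log\Delta})$. When the seeds are the $k$ leftmost points, our bounds determine the worst case in terms of $n$, $k$ and $\Delta$ up to a factor of $O(\sqrt{\log n})$, once $\Delta$ exceeds a fixed power of $n$.
\end{abstract}

\section{Introduction}
Lloyd's algorithm \cite{Lloyd} was designed to quantize one-dimensional signals. Its worst-case running time is exponential in every dimension $d\ge2$ \cite{Vattani}, but the known hard instances do not fit on a line. We show that the algorithm is far from linear in its original setting as well.

\paragraph{Problem statement}
The input is a set $X=\{x_1<\dots<x_n\}\subset\mathbb R$ and an integer $k$. The $k$-means problem asks for centers $c_1,\dots,c_k$ that minimize
\[
\sum_{x\in X}\min_j\,(x-c_j)^2 .
\]
Points have no weights or multiplicities. The \emph{spread} $\Delta$ of $X$ is its diameter divided by the smallest distance between two of its points.

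\paragraph{Lloyd's algorithm}
The initial centers, called \emph{seeds}, are $k$ distinct points of $X$. An iteration assigns each point to a nearest center and then moves each center to the mean of its cluster. Ties may be broken arbitrarily, and a center whose cluster is empty stays in place. The algorithm stops after the first iteration in which no center moves.

\paragraph{Related work}
Dasgupta \cite{Dasgupta} posed the speed of the algorithm as an open problem at COLT 2003. On the line he proved a lower bound of $\Omega(n)$ iterations and a matching upper bound for $k<5$, leaving larger $k$ open. Har-Peled and Sadri \cite{HS} gave an $\Omega(n)$ instance with two centers and polynomial spread, and an upper bound of $O(n\Delta^2)$ for all $k$ on the line. See \cite{BLSS} for a survey.

Later lower bounds use more dimensions. Arthur and Vassilvitskii \cite{AV} obtained $2^{\Omega(\sqrt n)}$ in high dimension, and Vattani \cite{Vattani} obtained $2^{\Omega(n)}$ in the plane. The smoothed running time is polynomial \cite{MR,AMR}. Manthey and van Rhijn \cite{MvR} proved an exponential bound on the line for a different heuristic, the Hartigan--Wong method. They point out that all known nontrivial lower bounds for Lloyd's algorithm need $d\ge2$.

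\paragraph{Our results}
Our instances have three parts. From left to right, these are a tiny \emph{reservoir} that holds most of the points, a \emph{gate} of $\Theta(n)$ points, and a \emph{sink}. Most seeds fall in the reservoir. The algorithm cannot stop until many centers have moved to the sink, and $\Omega(k)$ of them must cross the gate one after another, each taking $\Omega(n)$ iterations. The gate is a slow two-center instance in the spirit of \cite{Dasgupta,HS}. The difficulty is to make the algorithm run through this same instance $\Omega(k)$ times using only $O(n)$ further points.

Section~\ref{sec:warm} does this with an evenly spaced sink. It gives $\Omega(nk)$ iterations for $k=O(\sqrt n)$, with polynomial spread. Section~\ref{sec:main} builds a sink of larger capacity and proves our main result: for all $128\le k\le n/10^5$ there is an input of spread $n^{O(1)}(n/k)^{O(k^2/n)}$ that takes $\Omega(nk)$ iterations. For comparison, a \emph{globally optimal} clustering of sorted points can be computed in $O(nk)$ total time \cite{Wu,GLMNSS}.

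Section~\ref{sec:seed} treats two seeding rules. For uniformly random seeds the lower bound holds with probability $1-e^{-\Omega(k)}$. For the $k$ leftmost points we prove an upper bound of $O(n\min\{k,\sqrt{n\log\Delta}\})$. The worst case for that rule is therefore $\Theta(nk)$, and reaching $\Omega(n^2)$ with it requires exponential spread.

\paragraph{Scope}
We count iterations under exact arithmetic and the exact stopping rule above. We make no claim about tolerance-based stopping or $k$-means++ seeding. We do not determine the worst case over arbitrary seeds, and we have not optimized constants.

\section{Preliminaries}
We write $[h]=\{1,\dots,h\}$, and $\cm(S)$ for the mean of a finite nonempty set $S$. An \emph{interval} of a finite set of reals is a nonempty set of consecutive points. All partitions are into intervals, listed from left to right.

We index the centers so that $c_1<\dots<c_k$. The nonempty clusters are intervals and appear in this order. An iteration preserves the order strictly: the new $c_j$ and $c_{j+1}$ lie weakly on opposite sides of the old midpoint, and at most one of them can equal it.

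\begin{observation}\label{obs:mean}
If $S,S'$ are intervals of $X$ with $\min S\le\min S'$ and $\max S\le\max S'$, then $\cm(S)\le\cm(S')$.
\end{observation}
Indeed, $S'$ is obtained from $S$ by adding points on the right and then deleting points on the left.

\paragraph{Stable partitions}
A partition is \emph{stable} if every two consecutive parts $S,S'$ satisfy
\begin{equation}\label{eq:stable}
\cm(S)+\cm(S')\le2\min S' .
\end{equation}
It is \emph{strictly stable} if all these inequalities are strict. The condition is one-sided: it says that no point prefers the mean of the part to its left. When the algorithm stops, each nonempty cluster has its center at its mean, and so the nonempty clusters form a stable partition of $X$.

We never compute an execution exactly. Instead we bound the centers by auxiliary values, as in the standard comparison method for order-preserving dynamics \cite{HirschSmith}.

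\begin{lemma}\label{lem:compare}
Let $P_0,\dots,P_h$ be a partition of $X$ with $h\ge1$, and let $u_0,\dots,u_h$ satisfy $u_{a-1}+u_a<2\min P_a$ for all $a\in[h]$. Suppose that $j\in[k-h]$ and $c_{j+a}\le u_a$ for $0\le a\le h$. Then the centers $c'$ after one iteration satisfy
\[
c'_j\le\max\{u_0,\max P_0\},\qquad c'_{j+a}\le\max\{u_a,\cm(P_a)\}\quad(a\in[h]).
\]
\end{lemma}
\begin{proof}
Let $a\in[h]$. Every point $x\ge\min P_a$ has $2x>c_{j+a-1}+c_{j+a}$. Hence clusters $1,\dots,j+a-1$ are contained in $P_0\cup\dots\cup P_{a-1}$. In particular, cluster $j$ is contained in $P_0$.

If cluster $j+a$ is nonempty, it therefore starts at or before $\min P_a$. It also ends at or before $\max P_a$, by the same argument for $a+1$, or trivially if $a=h$. Observation~\ref{obs:mean} bounds its mean by $\cm(P_a)$. Centers of empty clusters do not move, so they keep their old bounds.
\end{proof}

We also use Hoeffding's inequality for sampling without replacement.

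\begin{theorem}[\cite{Hoeffding}]\label{thm:hoeffding}
Suppose at most a $\beta$ fraction of a finite set is marked, and let $t>0$. A uniformly random $k$-subset contains at least $(\beta+t)k$ marked elements with probability at most $e^{-2kt^2}$.
\end{theorem}

\section{Warm-up: polynomial spread}\label{sec:warm}
We first reduce the lower bound to the construction of a sink, and then give a simple sink.

\paragraph{Sinks}
A finite set $Y$ with $\min Y=0$ is an \emph{$(H,K)$-sink} if it has the following two properties.
\begin{enumerate}
\item[(S1)] Some strictly stable partition of $Y$ has $H$ parts and a first part of mean less than $7$.
\item[(S2)] Every stable partition of $Y$ whose first part has mean at most $6$ has at least $H+K$ parts.
\end{enumerate}
We call $K$ the \emph{capacity}. Informally, $H$ centers suffice to stop the sink from attracting new centers quickly, but $H+K$ are needed to stop it from attracting them at all.

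\paragraph{The gate}
For points $z_1<\dots<z_m$ and $i\in[m-1]$, put
\[
L_i=\cm(\{z_1,\dots,z_i\}),\qquad R_i=\cm(\{z_{i+1},\dots,z_m\}).
\]
Both sequences are increasing.

\begin{lemma}\label{lem:gate}
For every $m\ge4$ there are points $z_1<\dots<z_m$, with consecutive gaps in $[m^{-2},2m]$, such that $z_{m-1}=-8$, $z_m=-6$, $L_{m-1}>-9$, and
\begin{equation}\label{eq:gate}
2z_{i+1}<L_i+R_i<2z_{i+2}\qquad\text{for all } i\in[m-2].
\end{equation}
\end{lemma}
\begin{proof}
Fix $\theta\in(0,1]$. Start with $z_1=L_1=0$ and $R_1=1$. For $i\in[m-2]$ let $D_i=(R_i-L_i)/2$ and
\[
z_{i+1}=L_i+\theta D_i,\qquad
L_{i+1}=\frac{iL_i+z_{i+1}}{i+1},\qquad
R_{i+1}=\frac{(m-i)R_i-z_{i+1}}{m-i-1}.
\]
Finally let $z_m=R_{m-1}$. Forward induction for $L_i$ and backward induction for $R_i$ show that they are the means defined above.

First take $\theta=1$. Then $2z_{i+1}=L_i+R_i$, $L_{i+1}=L_i+\frac{D_i}{i+1}$ and $R_{i+1}=R_i+\frac{D_i}{m-i-1}$. For $i\in[m-3]$ this gives
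\begin{align*}
\frac{D_{i+1}}{D_i}&=1+\frac1{2(m-i-1)}-\frac1{2(i+1)}\in\Big[\frac i{i+1},\frac{m-i}{m-i-1}\Big],\\
z_{i+2}-z_{i+1}&=\frac{D_i}2\Big(\frac1{i+1}+\frac1{m-i-1}\Big).
\end{align*}
The remaining gaps are $z_2-z_1=D_1$ and $z_m-z_{m-1}=2D_{m-2}$. So the points are increasing, and the right inequality of \eqref{eq:gate} holds.

Apply the increasing affine map that sends $z_{m-1},z_m$ to $-8,-6$. Now $D_{m-2}=1$ and $L_{m-1}>L_{m-2}=-9$. The ratio bounds telescope to $D_i\in[1/m,m]$, so every gap lies in $[2m^{-2},m]$.

By continuity, the required gap bounds and these strict inequalities still hold, after the same normalization, for $\theta$ slightly below $1$. For such $\theta$ the left inequality of \eqref{eq:gate} holds too.
\end{proof}

\paragraph{The instance}
Let $n\ge2000$, and let $Y$ be an $(H,K)$-sink with $|Y|\le n/256$. Take the gate $Z=\{z_1,\dots,z_m\}$ with $m=\lfloor n/256\rfloor$, and put $\mu=\cm(Z)$ and $\eta=n^{-3}$. The reservoir consists of $n-m-|Y|\ge127n/128$ evenly spaced points running from
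\[
x_1=2z_1-\mu+\eta\qquad\text{to}\qquad s=x_1+\eta .
\]
Let $X$ be the union of the reservoir, $Z$ and $Y$. Since $\mu-z_1\ge\mu-L_{m-1}=(z_m-L_{m-1})/m\ge2/n$, we have
\begin{equation}\label{eq:res}
s+L_{m-1}<2z_1,\qquad x_1+\mu>2z_1,\qquad z_1-x_1>1/n .
\end{equation}
If consecutive points of $Y$ are at least $1/n$ apart, then all gaps of $X$ are at least $n^{-4}$, and
\begin{equation}\label{eq:spread}
\Delta=O\big(n^4(n^2+\max Y)\big).
\end{equation}

\paragraph{Centers leave the reservoir slowly}
Let $\gamma_1<\dots<\gamma_H$ be the means of the partition in (S1). For $j\in[k-H-2]$ and $i\in[m-1]$, say that the centers are \emph{$(j,i)$-bounded} if, coordinate by coordinate,
\[
(c_j,c_{j+1},\dots,c_{j+H+2})\le(s,L_i,R_i,\gamma_1,\dots,\gamma_H).
\]

\begin{lemma}\label{lem:slow}
If the centers are $(j,1)$-bounded and $j\ge2$, then $m-2$ iterations later they are $(j-1,1)$-bounded.
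\end{lemma}
\begin{proof}
Suppose the centers are $(j,i)$-bounded with $i\le m-2$. Apply Lemma~\ref{lem:compare} with $u=(s,L_i,R_i,\gamma_1,\dots,\gamma_H)$. As the partition, take the reservoir, then $\{z_1,\dots,z_{i+1}\}$, then $\{z_{i+2},\dots,z_m\}$, and then the parts from (S1). The first three hypotheses are
\[
s+L_i<2z_1,\qquad L_i+R_i<2z_{i+2},\qquad R_i+\gamma_1<0 .
\]
They follow from \eqref{eq:res}, from \eqref{eq:gate}, and from $R_i\le R_{m-2}=-7$, respectively. The others are the strict stability in (S1). So after one iteration the centers are $(j,i+1)$-bounded.

After $m-2$ iterations they are $(j,m-1)$-bounded. At that time $c_{j-1}\le s$, $c_j\le s\le L_1$, $c_{j+1}\le L_{m-1}\le\mu\le R_1$ and $c_{j+2}\le z_m\le\gamma_1$. Also $c_{j+2+a}\le\gamma_a\le\gamma_{a+1}$ for $a\in[H-1]$. Thus they are $(j-1,1)$-bounded.
\end{proof}

Next we show that the algorithm cannot stop until many centers have left.

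\begin{lemma}\label{lem:final}
If the algorithm stops with $c_1\le s$, then at least $H+K+2$ centers are greater than $s$.
\end{lemma}
\begin{proof}
Consider the stable partition formed by the final nonempty clusters. Since $c_1\in[x_1,s]$, each reservoir point is within $\eta$ of its own center, so its cluster has mean at most $x_1+2\eta$. By \eqref{eq:res}, a cluster containing a point outside the reservoir has mean greater than $x_1+n^{-2}\ge x_1+2\eta$. Hence some cluster starts at $z_1$. That cluster cannot contain all of $Z$, because its mean would be at least $\mu$, and $x_1+\mu>2z_1$ would contradict \eqref{eq:stable}.

The cluster $S'$ containing $z_m$ therefore starts at $z_{i+1}$ for some $i\in[m-1]$, and its predecessor $S$ lies in $Z$. By Observation~\ref{obs:mean}, $\cm(S)\ge L_i$ and $\cm(S')\ge R_i$. So \eqref{eq:stable} and \eqref{eq:gate} force $i=m-1$.

If $S'$ contained a point of $Y$, then $\cm(S')\ge-3$ and $\cm(S)+\cm(S')>-12=2z_m$, contradicting \eqref{eq:stable}. Thus $S'=\{-6\}$. The next cluster starts at $0$, and by \eqref{eq:stable} its mean is at most $6$. By (S2) there are at least $H+K$ clusters in $Y$, and we have found two more in $Z$.
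\end{proof}

\begin{lemma}\label{lem:reduction}
Let $k\ge H+K+2$, and suppose at most $r<K$ seeds lie outside the reservoir, where $r$ is an integer. Then the algorithm performs more than $(K-r-1)(m-2)$ iterations.

In particular, suppose that
\begin{equation}\label{eq:param}
k\ge128,\qquad k/32\le K\le k/16,\qquad H\le14K,
\end{equation}
and that at most $k/64$ seeds lie outside the reservoir. Then it performs more than $nk/2^{16}$ iterations.
\end{lemma}
\begin{proof}
Put $j=k-r-H-2$ and $\rho=K-r-1$, so that $j-\rho=k-H-K-1\ge1$. The seeds are $(j,1)$-bounded because $c_{k-r}\le s$.

Suppose the algorithm stops within $\rho(m-2)$ iterations. Extend the execution to exactly that length by repeating its last iteration. By Lemma~\ref{lem:slow}, the final centers are $(j-\rho,1)$-bounded. So $c_1\le s$ and at most $H+K+1$ centers exceed $s$, contradicting Lemma~\ref{lem:final}.

Under \eqref{eq:param} we have $H+K+2\le15k/16+2\le k$. With $r=\lfloor k/64\rfloor$ we get $K-r-1\ge k/128$, and $m-2\ge n/512$.
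\end{proof}

\paragraph{An evenly spaced sink}
For an integer $q\ge1$ let $\delta=32q$ and $N=182\delta q=5824q^2$, and define the grid
\[
G_q=\{0,1/\delta,2/\delta,\dots,(N-1)/\delta\}.
\]

\begin{lemma}\label{lem:grid}
In a stable partition of $G_q$ whose first part has mean at most $6$, every part has at most $13\delta$ points. Moreover, $G_q$ is a $(13q,q)$-sink.
\end{lemma}
\begin{proof}
For consecutive parts $S,S'$ we have $\cm(S)=\min S'-\frac{|S|+1}{2\delta}$ and $\cm(S')=\min S'+\frac{|S'|-1}{2\delta}$. So \eqref{eq:stable} says that $|S'|\le|S|+2$. A first part of mean at most $6$ has at most $12\delta+1$ points.

A part with more than $13\delta$ points would therefore have at least $\delta/2$ predecessors, and the nearest $\delta/2$ of them would each have more than $12\delta$ points. This is impossible, since $6\delta^2=192\delta q>N$.

It follows that there are at least $N/(13\delta)=14q$ parts, which is (S2). For (S1), take $13q$ parts of $14\delta$ points each. This partition is strictly stable, and its first mean is $7-\frac1{2\delta}$.
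\end{proof}

Take $Y=G_q$ with $q=\lceil k/32\rceil$. For $128\le k\le\sqrt n/100$, condition \eqref{eq:param} holds and $|Y|\le23k^2\le n/256$. Lemma~\ref{lem:reduction} and \eqref{eq:spread} give the result of this section.

\begin{theorem}
For $128\le k\le\sqrt n/100$, there is a set of $n$ real numbers of spread $n^{O(1)}$ on which Lloyd's algorithm with $k$ centers can take $\Omega(nk)$ iterations. In particular, it can take $\Omega(n^{3/2})$ iterations on inputs of polynomial spread.
\end{theorem}

\paragraph{Towards a larger capacity}
The grid spends $\Theta(K^2)$ points to obtain capacity $K$, which limits us to $k=O(\sqrt n)$. A quadratic bound requires a sink whose capacity is proportional to its size.

\section{Main results}\label{sec:main}
We now connect many grids in series so that their capacities add up.

\paragraph{Proof outline}
As in Vattani's planar construction \cite{Vattani}, we chain gadgets of geometrically increasing scale. Between two consecutive grids we place a pair of points that passes information from left to right. If the last part of a grid has $14\delta$ points, the pair can stay together. Its mean is then far from the next grid, whose first part may have $14\delta$ points as well. If the last part has at most $13\delta$ points, stability forces the pair to split. This brings a mean closer to the next grid and forces its parts to be small in turn.

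\paragraph{Section preliminaries}
Fix $q\ge1$. Let $g=\max G_q$ and $\Lambda=100\delta$, and define
\[
a=g+\Lambda-\tfrac{13}2,\qquad b=a+2\Lambda,\qquad o=b+6\Lambda .
\]
For a sink $Y$, let
\[
Y^+=G_q\cup\{a,b\}\cup\{o+\Lambda y:y\in Y\}.
\]
Increasing affine maps preserve both stability and strict stability.

\begin{lemma}\label{lem:chain}
If $Y$ is an $(H,K)$-sink, then $Y^+$ is an $(H+13q+1,\,K+q)$-sink.
\end{lemma}
\begin{proof}
For (S1), partition $G_q$ into $13q$ parts of $14\delta$ points, keep $\{a,b\}$ as one part, and use the partition from (S1) on the copy of $Y$. The first mean is less than $7$. At the two new boundaries, the sums of adjacent means satisfy
\[
\Big(g-7+\frac1{2\delta}\Big)+(a+\Lambda)<2a,\qquad (o-7\Lambda)+(o+\Lambda\gamma_1)<2o ,
\]
where $\gamma_1<7$ is the first mean for $Y$. So the partition is strictly stable.

For (S2), take a stable partition of $Y^+$ whose first mean is at most $6$, and let $S$ be the part containing $g$. Restricting the partition to $G_q$ can only lower the mean of $S$. So the restriction is stable and has first mean at most $6$. By Lemma~\ref{lem:grid} it has at least $14q$ parts, each with at most $13\delta$ points. Applying \eqref{eq:stable} to $S$ and its predecessor gives
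\[
\cm(S)-\min S\le\frac{13\delta+1}{2\delta}<7 .
\]
If $S$ extended beyond $g$, at least a $1/(13\delta+1)$ fraction of its points would be at least $a$. We would then have
\[
\cm(S)-\min S\ge\frac{100\delta-13/2}{13\delta+1}>7 .
\]
Thus $S$ ends at $g$, and $\cm(S)>g-13/2=a-\Lambda$.

We now apply \eqref{eq:stable} three more times. The next part starts at $a$ and has mean less than $a+\Lambda$, so it is $\{a\}$. The part after it starts at $b$ and has mean at most $b+2\Lambda$. Any additional point would raise its mean to at least $b+3\Lambda$, so it is $\{b\}$. The following part starts at $o$ and has mean at most $o+6\Lambda$.

Hence (S2) applies to the copy of $Y$, which has at least $H+K$ parts. The total is at least $14q+2+H+K\ge(H+13q+1)+(K+q)$.
\end{proof}

\begin{lemma}\label{lem:sink}
For all integers $q,J\ge1$ there is an $(H,Jq)$-sink $Y$ with $H\le14Jq$, $|Y|\le6000Jq^2$ and $\max Y\le(35200q)^J$, whose consecutive points are at least $1/(32q)$ apart.
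\end{lemma}
\begin{proof}
Start from $G_q$ and apply Lemma~\ref{lem:chain} a total of $J-1$ times. Each application adds $N+2$ points and creates no gap smaller than $1/\delta$. Since $g<\Lambda$ and $\max Y\ge1$, we have $\max Y^+\le10\Lambda+\Lambda\max Y\le11\Lambda\max Y$. Finally, $11\Lambda=35200q$.
\end{proof}

\paragraph{Putting everything together}
Given $128\le k\le n/10^5$, use Lemma~\ref{lem:sink} with
\[
q=\min\Big\{\Big\lfloor\frac k{32}\Big\rfloor,\Big\lfloor\frac n{10^5k}\Big\rfloor\Big\},\qquad J=\Big\lceil\frac k{32q}\Big\rceil .
\]
The capacity $K=Jq$ lies between $k/32$ and $k/32+q\le k/16$, so \eqref{eq:param} holds. The sink has at most $6000Kq\le375kq\le n/256$ points. Moreover, $35200q\le n/k$ and $J=O(1+k^2/n)$. Lemma~\ref{lem:reduction} and \eqref{eq:spread} now give our main theorem.

\begin{theorem}\label{thm:main}
Let $128\le k\le n/10^5$. There is a set $X$ of $n$ distinct real numbers, of spread $n^{O(1)}(n/k)^{O(k^2/n)}$, with the following property. Whenever at most $k/64$ of the $k$ seeds lie outside the leftmost $\lceil127n/128\rceil$ points, Lloyd's algorithm performs more than $nk/2^{16}$ iterations, however ties are broken. For $k=\lfloor n/10^5\rfloor$ this is $\Omega(n^2)$.
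\end{theorem}

\section{Application to seeding rules}\label{sec:seed}

\paragraph{Uniform seeding}
Mark the points outside the leftmost $\lceil127n/128\rceil$, and apply Theorem~\ref{thm:hoeffding} with $\beta=t=1/128$.

\begin{theorem}
On the input of Theorem~\ref{thm:main}, let the seeds be a uniformly random $k$-subset of $X$. With probability at least $1-e^{-k/8192}$, Lloyd's algorithm performs more than $nk/2^{16}$ iterations.
\end{theorem}

\paragraph{Leftmost seeding}
Another classical rule takes the first $k$ input points as seeds \cite{MacQueen}. On sorted input these are $x_1,\dots,x_k$. We show that for this rule our construction is optimal, and that its dependence on the spread is nearly optimal.

From here on, $X$ is an arbitrary set of $n\ge3$ reals with spread $\Delta$, scaled so that its smallest gap is $1$. Put
\[
M=4+2\sqrt{20n\ln(4n\Delta^2)} .
\]
Since $\Delta\ge n-1$, we have $M=O(\sqrt{n\log\Delta})$.

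The next lemma solves a penalized clustering problem with slowly decreasing auxiliary weights. Optimality under single-point moves implies stability with a margin, as observed by Telgarsky and Vattani \cite{TV}. We spend this margin on removing the weights.

\begin{lemma}\label{lem:short}
Every interval $Y$ of $X$ has a strictly stable partition with at most $M$ parts, the first of which is a single point.
\end{lemma}
\begin{proof}
Assume $|Y|\ge2$. For positive weights $w$, write $w(S)$ for the total weight of $S$ and $\cm_w(S)$ for its weighted mean, and let $\cost_w(S)=\sum_{x\in S}w_x(x-\cm_w(S))^2$. By the usual decomposition of variance, splitting an interval into consecutive intervals $S,S'$ lowers its cost by
\[
\gain_w(S,S')=\frac{w(S)w(S')}{w(S)+w(S')}\big(\cm_w(S')-\cm_w(S)\big)^2 .
\]
This quantity strictly increases if $S$ is extended to the left or $S'$ to the right. Let $\phi(B)$ be the largest gain from splitting $B$ under unit weights, with $\phi(B)=0$ if $|B|=1$. Then $\phi$ strictly increases when a point is appended, and $\phi\le n\Delta^2$.

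\emph{The weights.} We cut $Y$ into blocks $B_1,B_2,\dots$ and give each point of $B_t$ weight $W_t$. Let $B_1$ consist of the first two points, with $W_1=4$. Given $B_t$, and as long as points remain, let $Y_\ell$ be the next $\ell$ points and put
\[
\omega_\ell=W_t\Big/\Big(1+\frac1{5(|B_t|+\ell)}\Big).
\]
If $\omega_\ell\phi(Y_\ell)\le1$ for every $\ell$, the remaining points form a last block with weight $\omega_\ell$, where $\ell$ is their number. Otherwise take the least $\ell$ with $\omega_\ell\phi(Y_\ell)>1$, and set
\[
B_{t+1}=Y_\ell,\qquad W_{t+1}=\min\{\omega_\ell,\,1/\phi(Y_{\ell-1})\}\in[\omega_{\ell-1},\omega_\ell],
\]
where $1/0=\infty$. Call $B_1$ and the blocks of the second kind \emph{full}. Every full block has $W_t\phi(B_t)>1$. Every interval $B\subset B_t$ that omits the last point of $B_t$ has $W_t\phi(B)\le1$.

Let $F$ be the number of full blocks. Then $W_Fn\Delta^2>1$. Using $\ln(1+u)\ge u/2$ on $[0,1]$ and the Cauchy--Schwarz inequality,
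\[
\ln(4n\Delta^2)\ge\ln\frac{W_1}{W_F}\ge\sum_{t=1}^{F-1}\frac1{10(|B_t|+|B_{t+1}|)}\ge\frac{(F-1)^2}{20n}.
\]
So there are at most $F+1\le M/2$ blocks.

\emph{The partition.} Among the partitions of $Y$ that minimize $\sum_S(\cost_w(S)+1)$, choose one with the fewest parts. No part contains a full block, since splitting that part would gain more than $1$. In particular, the first part is a single point.

Two consecutive parts have gain greater than $1$, as otherwise we could merge them. Hence each block contains at most one whole part that omits its last point. Every other part contains the last point of some block. So there are at most $M$ parts.

A part $S$ meets at most two blocks, and if it meets $B_t$ and $B_{t+1}$ then $|S|\le|B_t|+|B_{t+1}|-1$. Therefore the weights within $S$ differ by a factor of at most
\[
\kappa(S)=1+\frac1{5|S|},\qquad\text{and}\qquad \kappa(S)^2<1+\frac1{2|S|}.
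\]

\emph{Stability.} Let $S,S'$ be consecutive parts and $x=\min S'$. Put $e=x-\cm(S)$ and $f=\cm(S')-x$, and define $e_w,f_w$ in the same way from the weighted means. We must show $e>f$. This is clear if $|S'|=1$. Otherwise, moving $x$ from $S'$ to $S$ cannot lower the cost, so $\gain_w(S,\{x\})\ge\gain_w(\{x\},S'\setminus\{x\})$. After dividing by $w_x$, this reads
\[
\frac{w(S)}{w(S)+w_x}\,e_w^2\ge\frac{w(S')}{w(S')-w_x}\,f_w^2 .
\]
The weights are nonincreasing, and neighboring weights differ by a factor of at most $11/10$. Thus $w_x/w(S')\ge1/|S'|$ and $w_x/w(S)\ge1/(2|S|)$. It follows that
\[
e_w^2\ge\Big(1+\frac1{2|S|}\Big)\Big(1+\frac1{|S'|}\Big)f_w^2>\kappa(S)^2\kappa(S')^2f_w^2 .
\]
Each of $e,f,e_w,f_w$ is an average of nonnegative distances to $x$, so $e_w\le\kappa(S)e$ and $f\le\kappa(S')f_w$. Hence $e>f$.
\end{proof}

This limits how many centers the algorithm can transport, whatever the seeds.

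\begin{lemma}\label{lem:flux}
In every execution and for every $x\in X$, the number of centers in $(-\infty,x]$ never falls more than $M$ below its initial value.
\end{lemma}
\begin{proof}
Let $\nu$ be the initial value. We may assume $\nu>M$ and $x<x_n$. Let $P_0=X\cap(-\infty,x]$, and let $P_1,\dots,P_h$ be the partition of $X\setminus P_0$ from Lemma~\ref{lem:short}. Put $u_0=x$ and $u_i=\cm(P_i)$ for $i\in[h]$. Since $P_1$ is a single point and the partition is strictly stable, $u_{i-1}+u_i<2\min P_i$ for all $i\in[h]$.

With $j=\nu-h\ge1$, the seeds satisfy $c_{j+i}\le x\le u_i$ for $0\le i\le h$. By Lemma~\ref{lem:compare}, the bounds $c_{j+i}\le u_i$ hold after every iteration. In particular, $c_{\nu-h}\le x$ throughout.
\end{proof}

By reflection, the same bound holds for centers moving to the left.

\begin{theorem}
Let the seeds be $x_1,\dots,x_k$, and break ties toward the smaller center. Then no cluster is ever empty, and the algorithm stops within
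\[
O\big(n\min\{k,\sqrt{n\log\Delta}\}\big)
\]
iterations. Conversely, there is a constant $C$ such that for $n\ge C$, $128\le k\le n/2$ and $\Delta\ge n^C$, some input of spread at most $\Delta$ takes
\[
\Omega\big(n\min\{k,\sqrt{n\log\Delta/\log n}\}\big)
\]
iterations. With no restriction on the spread, the worst case in this range of $k$ is $\Theta(nk)$.
\end{theorem}
\begin{proof}
In the first iteration all clusters are nonempty and no center moves left. Suppose this holds in some iteration. Then no midpoint moves left, so in the next iteration no point moves to a cluster of higher index. The last point of each cluster is at or to the right of its center, so it does not move to a lower index either. Hence all clusters remain nonempty, and by Observation~\ref{obs:mean} no center moves left. By induction, the cluster index of each point is nonincreasing.

If $\nu$ centers are at most $x$, then $x$ is assigned to cluster $\nu$ or $\nu+1$. By Lemma~\ref{lem:flux}, each point therefore changes cluster at most $\min\{k,M+1\}$ times. Every iteration except the first and the last reassigns some point. This proves the upper bound.

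For the lower bound, take the input of Theorem~\ref{thm:main} built for
\[
k'=\min\Big\{k,\ \lfloor n/10^5\rfloor,\ \big\lfloor\varepsilon\sqrt{n\log\Delta/\log n}\big\rfloor\Big\}.
\]
Its spread is $n^{O(1+k'^2/n)}$. If the constant $\varepsilon$ is small enough and $C$ is then large enough, this is at most $\Delta$, and $k'\ge128$. All $k\le n/2$ seeds lie in the reservoir, and $k\ge k'\ge H+K+2$. Lemma~\ref{lem:reduction} with $r=0$ gives $\Omega(nk')$ iterations.
\end{proof}

No cluster becomes empty in these executions. The worst-case bounds $\Omega(nk)$ and $\Omega(n^2)$ therefore also hold for implementations that delete or relocate the centers of empty clusters.

\end{document}
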